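# Causal discovery without self-masking can require superpolynomially many incomplete records

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing entries can create edges that do not exist. The Missing Value PC algorithm of Tu et al. removes such edges in the large-sample limit, under assumptions that exclude self-masking. We show that no algorithm can improve this guarantee to a polynomial sample bound. We construct two faithful models of bounded degree on $p$ categorical variables, with different skeletons. PC learns each from $O(\log p)$ complete records, but telling them apart takes $\exp(p^{\Omega(1)})$ incomplete records. They share a known missingness mechanism, in which each indicator has at most two parents and each entry is observed with at least a small constant probability. With $O(1/\eta)$ parents, each entry can instead be missing with probability at most any fixed $\eta>0$. The models contain nearly deterministic relations, which implement a leakage-tolerant circuit.

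Two parents are necessary. With one parent per indicator and observation probabilities at least a constant $\rho$, $O(\log p)$ records suffice for strongly faithful categorical models of bounded degree, even if the mechanism is unknown. For known one-parent mechanisms and unrestricted data distributions, we also find the optimal exponent for testing independence of two binary variables, one of them fully observed. It has a transition at $\rho=1/4$.

## 1 Introduction

Sparsity makes causal discovery feasible in high dimensions. If the causal graph has bounded degree and the relevant dependences are not too weak, the PC algorithm needs a number of records that is only logarithmic in the number of variables (Spirtes et al., 2000; Kalisch and Bühlmann, 2007).

Large datasets are rarely complete. If entries are deleted independently and completely at random, each conditional independence (CI) test can discard the records it cannot use, and the logarithmic bound survives. If data are missing not at random (MNAR), this test-wise deletion produces extraneous edges. Tu et al. (2018) locate these edges and remove them with corrected tests. Their algorithm, Missing Value PC (MVPC), comes with an asymptotic guarantee. Its main structural assumptions are that missingness has no effects and that no variable directly causes its own missingness.

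The cost of the correction is not settled by that analysis. In the experiments of Tu et al., the general correction, density ratio weighting, needs much more data than their other method, and it deteriorates when missingness indicators have several parents. They suggest density estimation as the reason. One might therefore hope that a better correction would handle every sparse model with a moderate sample. This paper shows that it cannot, and makes three contributions.

- *A superpolynomial lower bound for all algorithms (Section 4).* Some strongly faithful categorical models of bounded degree satisfy the assumptions of MVPC, but their skeletons require $\exp(p^{\Omega(1)})$ incomplete records, even when the mechanism is known. This holds with two parents per indicator and a small constant observation probability. It also holds with $O(1/\eta)$ parents and any fixed missing rate $\eta$. The examples use nearly deterministic conditional probability tables.

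- *A logarithmic upper bound for one parent (Section 5.1).* If each indicator has at most one parent and observation probabilities are bounded below, $O(\log p)$ records suffice for strongly faithful categorical models of bounded degree. The mechanism may be unknown, and nearly deterministic tables are allowed. So the number two in the lower bound is optimal.

- *The exact cost of one corrected test (Section 5.2).* For known one-parent mechanisms and unrestricted distributions, we determine the worst-case exponent of $1/\varepsilon$ for detecting a covariance $\varepsilon$ between two binary variables, one fully observed. It equals the complete-data exponent 2 exactly when the lower bound on the observation probabilities is at least $1/4$.

## 2 Related work

**Causal discovery and recovery with missing data.** Mohan et al. (2013) introduced missingness graphs and proved the recovery formula behind density ratio weighting. Strobl et al. (2018) and Witte et al. (2021) study test-wise deletion, and Gain and Shpitser (2018) use weighted tests. Later work characterizes identification of the full law (Nabi et al., 2020) and gives general imputation and weighting procedures (Phung et al., 2025; Guo and Nabi, 2026). These results concern identification and large-sample behavior for a fixed set of variables. Our examples are identified, and the obstruction is the sample size.

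**Lower bounds under MNAR.** Koyuncu et al. (2023) mislead structure learning with adversarially designed missingness. In the contamination model of Ma et al. (2024), Caramanis et al. (2026) prove exponential lower bounds for estimating a Gaussian mean vector. Their mechanism is unknown and may depend on the whole record, including the masked value. Ours is known, sparse and free of self-masking. The closest precedent for Section 5.2 is the work of Polyanskiy et al. (2017) on population recovery. They find a transition at erasure probability $1/2$ for estimating the probability of a whole vector under independent erasures. We follow their use of signed measures in two-point lower bounds. Our target is a two-variable marginal, which is easy to estimate under such erasures.

**Private circuits.** Circuits that conceal their computation from probes were introduced by Ishai et al. (2003). Ajtai (2011) achieved a constant rate of random leakage. Ananth et al. (2018) gave a recursive construction and treated unencoded inputs. Proposition 4 is a variant of their result, and we claim no novelty for its idea. We prove the form we need, using the one-time truth tables of Ishai et al. (2013) and a level-reduction argument in the style of Aliferis et al. (2006). Such a circuit does not conceal its own inputs and outputs. The new ingredient is a missingness mechanism that lets it fake an edge nevertheless.

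## 3 Setting: missingness graphs and the complete-data benchmark

**Missingness graph.** Let $V=(V_1,\dots,V_p)$ be finite-valued, with a law that is Markov to a DAG $G$. Let $R_v$ be the missingness indicator of $V_v$, and put $O_v=1-R_v$. Given $V$, the indicators are independent, with
$$\Pr(O_v=1\mid V)=\pi_v(V).$$
Here $\pi_v$ depends only on a set of variables, the *parents* of $R_v$, which excludes $V_v$. The family $(\pi_v)$ is the *mechanism*. It has *overlap* $\rho$ if $\pi_v\ge\rho$ everywhere. Adding the indicators to $G$ gives the missingness graph. A *record* shows $V_v$ if $O_v=1$ and $\star$ otherwise. Records are independent and identically distributed.

**Assumptions.** We call a model *regular* if the following hold.

1. The law of $(V,R)$ is strictly positive and faithful to the missingness graph.
2. For all $a,b,Z$, the truth of $V_a\perp V_b\mid V_Z,\ R_{\{a,b\}\cup Z}=r$ does not depend on the pattern $r$.

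The second condition is the faithful observability of Tu et al., read pattern by pattern as their proofs require. A regular model thus satisfies their Assumptions 1–4.

A lower bound is of little interest if the dependences are already too weak to detect in complete data. We exclude this with a version of restricted strong faithfulness (cf. Uhler et al., 2013). Write $I$ for conditional mutual information. A model is *$(\Delta,\lambda)$-strongly faithful* if $G$ has maximum degree at most $\Delta$ and $I(V_a;V_b\mid V_Z)\ge\lambda$ whenever $a,b\notin Z$, $|Z|\le\Delta$, and one of the following holds:

- $a$ and $b$ are adjacent;
- $a-c-b$ is an unshielded non-collider and $c\notin Z$;
- $a\to c\leftarrow b$ is an unshielded collider and $c\in Z$.

**Proposition 1.** *Fix $K,\Delta,\lambda$. There is a $\delta>0$ with the following property. For every $(\Delta,\lambda)$-strongly faithful model with at most $K$ values per variable, PC recovers the Markov equivalence class from estimates of all $(\Delta+2)$-variable marginals with cellwise error at most $\delta$. In particular, $O(\log p)$ complete records suffice with probability $1-1/p$.*

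*Proof.* By uniform continuity, a small enough $\delta$ gives all the relevant mutual informations with error less than $\lambda/2$. Run PC with threshold $\lambda/2$ and conditioning sets of size at most $\Delta$. No true edge is removed. Every other edge is removed, since the parents of one endpoint separate the pair. A recorded separating set has mutual information below $\lambda$, so it contains the middle vertex of an unshielded triple exactly when that vertex is a non-collider. The last claim follows from Hoeffding's inequality and a union bound. ∎

The same bound holds when entries are deleted independently at a constant rate, since any $\Delta+2$ entries are then observed together with constant probability.

## 4 Proposed construction: extraneous edges that resist correction

### 4.1 Overview of the construction

**Theorem 2.** *There are absolute constants $\rho_*\in(0,1)$ and $c>0$ with the following property. For every integer $k\ge1$ there are $K,\Delta$ and $\lambda>0$ such that, for all sufficiently large $p$, there are two regular models on $p$ variables, with at most $K$ values per variable, for which:*

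1. *The two models have the same mechanism. It has overlap $\rho_*^{1/k}$ and at most $2k$ parents per indicator.*
2. *Both models are $(\Delta,\lambda)$-strongly faithful, and both missingness graphs have maximum degree at most $\Delta$.*
3. *The causal graph $G_1$ is $G_0$ with at least $p^c$ edges added.*
4. *The two laws of a record are within total variation distance $\exp(-p^c)$.*

*Hence any algorithm that finds the skeleton with probability at least $2/3$ in both models needs at least $\frac13\exp(p^c)$ records.*

Taking $k=1$ gives two parents per indicator. Taking $k=\lceil\eta^{-1}\log(1/\rho_*)\rceil$ makes every entry missing with probability at most $\eta$, whatever the values of the variables.

The construction starts from $N$ independent pairs of bits $(X_i,Y_i)$. The edges $X_i\to Y_i$ are present in model 1 and absent in model 0. Downstream of these pairs, the network counts how often $X_i=Y_i$ and so learns which model it is in. It then sets the causes of missingness so that the two models produce almost the same records.

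Every variable in this computation is itself observed with constant probability, which raises two difficulties. First, an analyst who sees the causes of missingness can reweight. Section 4.2 hides those causes recursively. Second, the computation must not disclose its conclusion, which Section 4.3 ensures. Section 4.4 assembles the models.

### 4.2 Hiding the causes of missingness

Let $N=2^j$ with $j\ge1$, and take a complete 4-ary tree of height $2j$. It has $O(N^4)$ nodes. Each node $v$ carries a bit $B_v$. An internal node has *value children* $v0,v1$ and *type children* $v2,v3$. We require the first identity below and use the second to define the *type* of $v$:
$$B_v=B_{v0}\oplus B_{v1},\qquad T_v=B_{v2}\oplus B_{v3}.$$
Write $S$ for the root bit and $T$ for the vector of types. Given $(S,T)$, the bits are uniform subject to these equations. Equivalently, each $B_v$ and each $T_v$ is split into a uniformly random pair with the correct sum.

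Internal nodes are observed independently given the bits. A node of type 1 is always observed. A node of type 0 is observed with probability $\rho_*$, except that the root uses a separate value $\rho$. The observed leaves form a fixed set $\Lambda$.

**Proposition 3.** *Let $0<\rho_*\le1/4000$, $0<\rho<1$ and $\varepsilon=(1-\rho)/8$. There are laws $\mu_0,\mu_1$ of $(S,T)$, not depending on $\Lambda$, such that:*

1. *$\mu_0(S=1)=1/2$ and $\mu_1(S=1)=1/2-\varepsilon$.*
2. *There is a family of at most $8^N$ sets of $N$ leaves each, such that the record of the tree has the same law under $\mu_0$ and $\mu_1$ whenever $\Lambda$ contains none of these sets.*
3. *A Boolean circuit with fair coins and $O(N^6)$ gates, given $w$ and $S$, samples from $\mu_w(T\in\cdot\mid S)$ with total variation error $O(N^52^{-N})$.*

*Proof.* We construct a signed measure on types under which the root bit has no effect on the record. We then use it to perturb a probability measure.

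**The signed measure.** For $0<r<1$ define a signed measure on $\{0,1\}$ by
$$\nu_r=\delta_0+\frac r{1-r}(\delta_0-\delta_1).$$
If $\pi(0)=r$ and $\pi(1)=1$, then
$$\sum_\tau\nu_r(\tau)=1,\qquad \sum_\tau\nu_r(\tau)\pi(\tau)=0.\tag{1}$$
For any subtree, let $e$ be the point mass at the all-zero type vector. At a leaf there are no types, and we put $f_v=e$. At an internal node put
$$f_v=\nu\otimes g_{v0,v1}\otimes g_{v2,v3}.$$
Here $\nu=\nu_\rho$ at the root and $\nu=\nu_{\rho_*}$ elsewhere, and
$$g_{u,u'}=\begin{cases}f_u\otimes f_{u'}&\text{if $v$ has odd height},\\ e\otimes e-(f_u-e)\otimes(f_{u'}-e)&\text{if $v$ has even height}.\end{cases}$$
Each $f_v$ has total mass one. The odd levels will make failure unlikely, and the even levels will keep the norm bounded.

**Cancellation.** Let $Q_v(b,t)$ be the law of the record of the subtree at $v$, given $B_v=b$ and its types $t$. Extend it linearly to signed measures in the second argument, and put $D_v(\cdot)=Q_v(0,\cdot)-Q_v(1,\cdot)$. For a sibling pair whose bits sum to $b$, the corresponding law is
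$$Q_{u,u'}(b,\mu\otimes\mu')=\tfrac12\sum_{b'}Q_u(b',\mu)\otimes Q_{u'}(b'\oplus b,\mu').$$
Therefore
$$Q_{u,u'}(0,\mu\otimes\mu')-Q_{u,u'}(1,\mu\otimes\mu')=\tfrac12D_u(\mu)\otimes D_{u'}(\mu').\tag{2}$$

Call a leaf *safe* if it is outside $\Lambda$. A node of odd height is safe if each of its two pairs contains a safe child. An internal node of even height is safe if all four children are safe.

We claim that $D_v(f_v)=0$ at every safe node. This is clear at a leaf. At a safe internal node, induction and (2) show that $Q_{u,u'}(b,g_{u,u'})$ does not depend on $b$, for either pair of children. For even height, use the expansion $g_{u,u'}=f_u\otimes e+e\otimes f_{u'}-f_u\otimes f_{u'}$. Call these two signed measures $Q'$ and $Q''$. By (1),
$$Q_v(b,f_v)=\sum_\tau\nu(\tau)\big[\pi(\tau)\delta_b+(1-\pi(\tau))\delta_\star\big]\otimes Q'\otimes Q''=\delta_\star\otimes Q'\otimes Q''.$$
This proves the claim.

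An unsafe internal node of even height has one of eight pairs of grandchildren entirely unsafe. So an unsafe root forces $\Lambda$ to contain one of $A_j$ specified sets of $2^j$ leaves, where $A_0=1$ and $A_j=8A_{j-1}^2$. Thus $A_j=8^{N-1}$.

**The norm.** Expand $f_v$ recursively as its leading term $e$ plus signed multiples of point masses, without collecting like terms. In this expansion, $f_u-e$ stands for the non-leading terms of $f_u$. Let $d_h$ be the sum of the absolute non-leading coefficients at height $h$. With $\xi=2\rho_*/(1-\rho_*)\le10^{-3}$, we have $d_0=0$ and, below the root,
$$1+d_h=\begin{cases}(1+\xi)(1+d_{h-1})^4&h\text{ odd},\\(1+\xi)(1+d_{h-1}^2)^2&h\text{ even}.\end{cases}$$
Induction gives $d_h\le10\xi$ for odd $h$ and $d_h\le2\xi$ for even $h$, because $e^{9\xi}\le1+10\xi$ and $(1+\xi)(1+100\xi^2)^2\le1+2\xi$. The absolute coefficients of the root measure $f$ therefore sum to
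$$\omega\le\frac{1+\rho}{1-\rho}(1+100\xi^2)^2\le\frac3{1-\rho}.$$

**The two laws.** Draw a term of $f$ with probability proportional to its absolute coefficient. Let $\tilde T$ be its type vector and $\sigma$ its sign. Then $f=\omega\,\mathbb E[\sigma\delta_{\tilde T}]$ and $\omega\,\mathbb E\sigma=1$. Define
$$\mu_1(b,\cdot)=\big(\tfrac12+(-1)^b\varepsilon\big)\mathbb E[\delta_{\tilde T}],\qquad \mu_0(b,\cdot)=\mathbb E\Big[\big(\tfrac12+(-1)^b\varepsilon(1-\omega\sigma)\big)\delta_{\tilde T}\Big].\tag{3}$$
Since $\varepsilon(1+\omega)\le1/2$, the weight in the second formula lies in $[0,1]$. Its mean is $1/2$, which proves part 1. Moreover, $\mu_1(b,\cdot)-\mu_0(b,\cdot)=(-1)^b\varepsilon f$. The two record laws thus differ by $\varepsilon D_{\rm root}(f)$, which proves part 2.

**Sampling.** A term of $f$ can be drawn from the top down. At each node reached, choose a summand of $\nu$ and the set of children that contribute non-leading terms, and recurse into those children. Each choice has boundedly many outcomes, with probabilities depending only on the height. The sign is a product of local signs. Using $N$ coins and $O(N)$ gates, each choice can be made with error $O(2^{-N})$. This samples $\mu_1(\cdot\mid S)$. For $\mu_0(\cdot\mid S)$, use rejection sampling with the weight in (3), stopping after $N$ trials. Each exact trial succeeds with probability $1/2$, and part 3 follows. ∎

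### 4.3 Hiding the computation

A *circuit* is a DAG of bits in which every node has at most two children. Each node is an input, a fair coin, or a Boolean function of one or two parents. Each output is a childless copy of its only parent. Inputs and outputs are *ports*, and the other nodes are *inner*. A *probe* at an inner node reveals that node and its parents. A probe at a port reveals only that port.

A random node set $L$ is *$(\alpha,\beta)$-thin* if $\Pr(A\subseteq L)\le\alpha^{i}\beta^{i'}$ for every set $A$ of $i$ inner nodes and $i'$ ports.

**Proposition 4** (cf. Ananth et al., 2018). *There is an absolute constant $M$ such that the following holds for $\rho_*\le1/(64M^2)$. For every circuit $\Gamma$ and every $N=2^j$, there is a circuit $\Gamma'$ with the same ports and at most $M^j|\Gamma|$ nodes. A run of $\Gamma'$ can be generated from a run of $\Gamma$ and independent randomness, preserving the port values. There is also a map $L\mapsto L_0$, from node sets of $\Gamma'$ to node sets of $\Gamma$, such that:*

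1. *Given the run of $\Gamma$, the law of the bits revealed by probing $L$ depends only on the bits revealed by probing $L_0$.*
2. *If $L$ is $(\rho_*,\rho_*)$-thin, then $L_0$ is $(2^{-N},1/16)$-thin.*

*Proof.* We describe one transformation $\Gamma\mapsto\Gamma^+$ and then iterate it.

**Gadgets.** Represent a bit $x$ by a pair $(a,m)=(x\oplus m,m)$, and call $m$ its *mask*. A coin is replaced by two independent coins. At an input, a *port gadget* draws a mask and forms the pair. At an output, a port gadget adds the two bits.

Consider a function $\varphi$ of $\ell\le2$ bits. Its gadget receives vectors $a,m$ with $a\oplus m=x$. It draws a uniform $r\in\{0,1\}^\ell$ and a uniform table $C:\{0,1\}^\ell\to\{0,1\}$, computes
$$u=a\oplus r,\qquad z=u\oplus m,\qquad H(y)=\varphi(y\oplus r)\oplus C(y)\quad\text{for all }y,$$
and outputs $(H(z),C(z))$. Since $z=x\oplus r$, this pair represents $\varphi(x)$.

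Use separate subcircuits for $u$, $z$, $H$, $H(z)$ and $C(z)$, adding copy nodes where needed. They read, respectively,
$$(a,r),\quad(u,m),\quad(r,C),\quad(H,z),\quad(C,z).$$
For fixed $x$ and uniform $m$, each of these tuples is uniform. A single probe reveals a function of one tuple, so its result has a law independent of $x$. The same is true in a coin gadget.

Form $\Gamma^+$ by replacing each node with its gadget and each edge with a chain of five gadgets for the identity function. Every output mask is uniform given its gadget's inputs and the bit it represents. Hence, given the run of $\Gamma$, all masks are independent and uniform. Given the masks as well, the gadgets are independent, and each depends only on its own input and output pairs.

**Simulation.** The *core* of a node $v$ of $\Gamma$ consists of its gadget and the first gadget of each outgoing chain. The other four gadgets of a chain form a *bridge*. The *region* of $v$ is its core together with its incident bridges. Let $M$ bound the number of nodes in a region, including a port if there is one.

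Join two inner probes if their gadgets coincide or share a mask, and call the connected components *clusters*. Given the run of $\Gamma$, distinct clusters reveal independent bits. A cluster consisting of one probe outside the port gadgets reveals bits with a fixed law. Charge every other cluster to nodes of $\Gamma$ as follows.

- If it meets some cores, charge every node whose core it meets.
- Otherwise it lies in the bridge of a single edge, and we charge the tail of that edge.

Let $L^-$ consist of the charged nodes and the ports in $L$. Each charged cluster lies in the regions of the nodes it charges. Its gadgets therefore process only bits revealed by probing those nodes. This proves part 1 for the step $L\mapsto L^-$.

**Thinness.** We assign two probes to each charged inner node and one inner probe to each charged port. The assigned probes will lie in the node's region, and no probe will be assigned twice.

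For each charged node, choose one cluster that charges it. If that cluster charges no other node, it lies in the node's region and has enough probes. If it charges several nodes, each of them is an end of a bridge whose four gadgets all contain probes of the cluster. Take the node's probes from the two gadgets nearest to it on that bridge.

A union bound over these assignments shows that
$$L\text{ is }(\alpha,\beta)\text{-thin}\quad\Longrightarrow\quad L^-\text{ is }(M^2\alpha^2,\ \beta+M\alpha)\text{-thin}.$$

**Iteration.** Apply the transformation $j$ times, and compose the maps and the simulations. Starting from $\alpha=\beta=\rho_*$, each step squares $M^2\alpha$ and so at least halves $\alpha$. At the end, $\alpha\le(M^2\rho_*)^{N}\le2^{-N}$ and $\beta\le\rho_*+2M\rho_*\le1/16$. ∎

### 4.4 Assembly of the two models

*Proof of Theorem 2.* Put $\rho_*=\min\{1/4000,\,1/(64M^2)\}$, $\rho=\rho_*^{1/k}$ and $\varepsilon=(1-\rho)/8$.

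**Step 1: the network.** In model $w\in\{0,1\}$, for $i=1,\dots,N$, let $X_i$ be a fair bit and let $Y_i=X_i\oplus S_i$. Here $S_i$ is independent noise with $\Pr(S_i=1)=1/2-w\varepsilon$. Include the edge $X_i\to Y_i$ only when $w=1$.

Attach to each pair a tree from Section 4.2 with root bit $S_i$. Every tree node except the root is a variable of the network. The types are not variables.

Nodes reached from the root through value children alone are generated from the top down: $B_{v0}$ is a coin and $B_{v1}=B_v\oplus B_{v0}$. At the root, use $X_i\oplus Y_i$ for $B_v$. Thus $X_i$ and $Y_i$ have one common child $W_i$ and, apart from each other, no other neighbor. The leaves generated in this way are the inputs of a circuit $\Gamma$, which does the following.

1. It recovers $S_1,\dots,S_N$ by adding the input leaves of each tree.
2. It sets $\hat w=1$ if their mean is below $1/2-\varepsilon/2$, and $\hat w=0$ otherwise.
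3. It independently samples each type vector $T^{(i)}$ from $\mu_{\hat w}(\cdot\mid S_i)$, using Proposition 3.
4. It splits every type at random between the two type children, continues splitting along value children, and outputs the resulting leaves.

The circuit has $O(N^7)$ nodes. Insert its protected version $\Gamma'$ into the network. Each remaining internal tree node is computed from the bottom up, as the sum of its value children. The network is acyclic and has bounded degree.

Given all $(S_i,T^{(i)})$, the trees are independent and have the uniform laws of Section 4.2. By Hoeffding's inequality and Proposition 3, the law of $(S_i,T^{(i)})_{i\le N}$ is within total variation distance
$$\zeta=e^{-N\varepsilon^2/2}+O(N^62^{-N})$$
of $\mu_w^{\otimes N}$.

The mechanism is as follows. Each $X_i$ is always observed. Each $Y_i$ follows the observation rule of its root. The other internal tree nodes follow their own rules. Each node of $\Gamma'$, including the leaves, is observed independently with probability $\rho_*$. An indicator thus has either no parents or two, namely a pair of type children. There is no self-masking.

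**Step 2: indistinguishability.** The set $L$ of observed nodes of $\Gamma'$ is $(\rho_*,\rho_*)$-thin. It is independent of all values and all other indicators. Call $L$ *good* if $L_0$ contains no inner node and contains none of the exceptional leaf sets of Proposition 3 in any tree. By Proposition 4,
$$\Pr(L\text{ is not good})\le|\Gamma|2^{-N}+N8^N16^{-N}.$$

Fix a good $L$, and consider the tree records with observed leaves $\Lambda=L_0$. The record of the whole network can be generated from them without knowing $w$. Indeed, Proposition 4 simulates the bits in $L$. Each $X_i$ is an independent coin, and $Y_i=X_i\oplus S_i$ is needed only when the root is observed.

The tree records have the same law under $\mu_0^{\otimes N}$ and $\mu_1^{\otimes N}$. The two network records are therefore within total variation distance
$$2\zeta+(|\Gamma|+N)2^{-N}\le e^{-N\varepsilon^2/3}\tag{4}$$
for large $N$.

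**Step 3: raising the overlap.** Replace every variable other than the $X_i$ and $Y_i$ by $k$ bits that sum to it. The first $k-1$ are coins. The last is generated from these coins and the bits representing the original parents. Each new bit is observed with probability 1 if the original observation probability was 1, and with probability $\rho$ if it was $\rho_*$. A type is now a sum of $2k$ variables. This gives part 1 of the theorem, with degrees bounded in terms of $k$. Let $W_i$ now denote the last of the bits that replace it.

All $k$ bits are observed with exactly the original observation probability, and they are then a uniform splitting of the original bit. Otherwise, their observation pattern consists of independent Bernoulli($\rho$) bits conditioned on not all being 1, and the observed values are uniform. So the new record can be simulated from the old one without knowing $w$, and (4) is preserved. Call the resulting graphs $G_0$ and $G_1$.

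**Step 4: strong faithfulness.** Append extra coordinates to the variables, using fresh randomness for each of the following items in $G_0$.

- For each edge, generate a coin at its tail and copy it to its head.
- For each unshielded non-collider, generate a coin at the source of the path and copy it along the two edges.
- For each unshielded collider, generate coins at its ends and store their sum at its middle vertex.

Each variable now has a number of values bounded in terms of $k$, and the laws remain Markov to their graphs. The extra coordinates are independent of the original bits and of the indicators, and have the same law in both models. Hence (4) is preserved.

Conditional mutual information is additive over independent systems of coordinates. Every strong faithfulness requirement that comes from an edge or an unshielded triple of $G_0$ therefore holds with margin $\log2$.

Each added edge of $G_1$ lies in the triangle $X_i,Y_i,W_i$ and in no unshielded triple. So only these edges remain to be checked. In the original coordinates, $X_i$ is a fair bit independent of $(S_i,V_Z)$, for every $Z$ excluding $X_i$ and $Y_i$. Writing $\mathsf H$ for entropy, Pinsker's inequality gives, in model 1,
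$$I(X_i;Y_i\mid V_Z)=\log2-\mathsf H(S_i\mid V_Z)\ge\log2-\mathsf H(S_i)\ge2\varepsilon^2.$$

**Step 5: size.** There are $O(kN^{C_0})$ variables, where $C_0=7+\log_2M$. Given $p$, choose the largest power of two $N$ that fits, and pad with isolated, fully observed coins. Then $N=\Omega((p/k)^{1/C_0})$. Put $c=1/(2C_0)$. For large $p$, we have $N\ge p^c$, and the bound in (4) is at most $\frac12\exp(-p^c)$.

**Step 6: regularity.** We use the theorem of Meek (1995): for a DAG whose variables have finitely many values, at least two each, Lebesgue-almost every choice of conditional probability tables is faithful. Apply it to the missingness graphs.

Faithful observability also holds almost everywhere. Fix $a,b,Z$. If $a$ and $b$ are d-separated given $Z$ and the corresponding indicators, independence holds for every pattern. Otherwise, for a positive faithful parameter, it fails for some pattern. Exchanging the two labels of any indicator gives another parameter for the same graph. So for every pattern, independence fails for some parameter. Since independence is a system of polynomial equations in the tables, it then fails almost everywhere.

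By Fubini's theorem, almost every triple consisting of tables for $G_0$, tables for $G_1$ and one common mechanism makes both models regular. Choose such a triple close to the constructed one, with all observation probabilities in $(\rho,1)$. By continuity, parts 1–4 hold with $\lambda=\varepsilon^2$.

Finally, success with probability $2/3$ in both models forces the laws of $n$ records to be at distance at least $1/3$. That distance is at most $n\exp(-p^c)$. ∎

In model 0, each pair $X_i,Y_i$ has a common child that is an ancestor of the indicator of $Y_i$. This is exactly the configuration that Tu et al. identify as the source of extraneous edges. Theorem 2 shows that knowing where such edges may occur does not make them removable with polynomially many records.

## 5 Correction with one parent per indicator

### 5.1 Recovery from logarithmically many records

With one parent per indicator, the set of variables needed for a correction does not widen from one round to the next. The correction can then be truncated at a depth that does not depend on $p$. The estimators in this section belong to the family of augmented inverse probability weights (Robins et al., 1994).

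**Theorem 5.** *Fix $K$, $m$ and $\rho>0$. Suppose that each variable has at most $K$ values, and that the unknown mechanism has overlap $\rho$ and at most one parent per indicator. For any law of $V$ and any $0<\varepsilon<1$, all $m$-variable marginals can be estimated with cellwise error at most $\varepsilon$, with probability $1-1/p$, from $(2/\varepsilon)^C\log p$ records, where $C=C(K,m,\rho)$.*

*Consequently, for fixed $\Delta$ and $\lambda$, $O(\log p)$ such records suffice to recover the equivalence class of a $(\Delta,\lambda)$-strongly faithful model.*

*Proof.* We fit the mechanism on one half of the sample and estimate the marginals on the other.

**Fitting the mechanism.** Let $\delta>0$. For each $v$, find an index $u\ne v$ and a function $q$ with values in $[\rho,1]$ such that
$$\Big|\widehat{\mathbb E}\big[(O_v-q(a))\,O_uO_{u'}\mathbf 1\{V_u=a,V_{u'}=b\}\big]\Big|\le\delta\quad\text{for all }u'\ne v\text{ and all }a,b.\tag{5}$$
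Here $\widehat{\mathbb E}$ is the sample mean. For each $u$ this is a linear feasibility problem. Put $\hat\pi_v=q(V_u)$.

With $O(\delta^{-2}\log p)$ records, all the empirical frequencies appearing in (5) are within $\delta/2$ of their probabilities, except with probability $1/(2p)$. On this event the true mechanism is feasible, and every solution satisfies the population version of (5) with bound $2\delta$.

Take $u'$ to be the true parent of $R_v$, or any index other than $v$ if there is none. The population expression then equals
$$(\pi_v(b)-q(a))\Pr(V_u=a,V_{u'}=b,O_u=O_{u'}=1).$$
Using overlap and summing over $a,b$ gives
$$\mathbb E|\pi_v-\hat\pi_v|\le2K^2\delta/\rho^2.\tag{6}$$

**Estimating a cell.** Let $g$ be the indicator of a cell of a set $F_0$ of $m$ variables. Let $F_{i+1}$ consist of the fitted parents of the indicators of $F_i$, omitting variables in $F_0\cup\dots\cup F_i$. These sets are disjoint and have size at most $m$. Put $O_F=\prod_{v\in F}O_v$ and $q_i=\prod_{v\in F_i}\hat\pi_v\in[\rho^m,1]$, and define
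$$h=g\sum_{\ell=0}^{J-1}O_{F_0}\cdots O_{F_\ell}\prod_{i<\ell}(q_i^{-1}-1).$$
A nonzero term uses only observed values, so $h$ is a function of the record. Also $|h|\le B:=J\rho^{-mJ}$. If the indicators followed the fitted mechanism, we would have
$$\mathbb E[h\mid V]=g\sum_{\ell<J}q_\ell\prod_{i<\ell}(1-q_i)=g\Big(1-\prod_{i<J}(1-q_i)\Big).$$
By (6), the true and fitted indicators used by $h$ can be coupled to disagree with probability at most $2mJK^2\delta/\rho^2$. Therefore
$$|\mathbb Eh-\mathbb Eg|\le(1-\rho^m)^J+4BmJK^2\delta/\rho^2.$$

Take $J=\lceil\rho^{-m}\log(3/\varepsilon)\rceil$, and choose $\delta$ so that the second term is $\varepsilon/3$. Both $B$ and $1/\delta$ are at most $(2/\varepsilon)^{O(1)}$. Average $h$ over the second half of the sample. Hoeffding's inequality and a union bound over at most $(Kp)^m$ cells prove the first claim. Proposition 1 gives the second. ∎

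### 5.2 The optimal cost of a corrected test

Theorem 5 leaves open whether the complete-data rate $\varepsilon^{-2}$ is attainable. We answer this for the simplest test in PC.

Let $X,Y\in\{0,1\}$ be two of the variables, with $X$ always observed. The law of $V$ is unrestricted. Let $n^*(\varepsilon,\rho)$ be the least $n$ with the following property: for every $p$ and every known mechanism with overlap $\rho$ and at most one parent per indicator, some test on $n$ records distinguishes $X\perp Y$ from $|\mathrm{Cov}(X,Y)|\ge\varepsilon$ with both error probabilities at most $1/3$.

**Theorem 6.** *Fix $\rho\in(0,1)$. As $\varepsilon\to0$,*
$$n^*(\varepsilon,\rho)=\begin{cases}\Theta(\varepsilon^{-2})&\rho>1/4,\\ \Theta(\varepsilon^{-\kappa(\rho)})&\rho<1/4,\end{cases}\qquad \kappa(\rho)=\frac{2\log\frac{1+\rho}{\rho+\sqrt\rho}}{\log\frac{1+\rho}{1-\rho}}.$$
*For $\rho<1/4$ we have $\kappa(\rho)>2$. At $\rho=1/4$, $n^*$ is $\Omega(\varepsilon^{-2})$ and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$.*

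*Proof.* Put $\theta=(1-\rho)/(1+\rho)$ and $s=\rho^{-1/2}-1$. Then $s>1$ exactly when $\rho<1/4$, and $\kappa=2\log(s/\theta)/\log(1/\theta)$. If $\theta^J=\Theta(\varepsilon)$, then $\varepsilon^{-2}s^{2J}=\Theta(\varepsilon^{-\kappa})$.

**Upper bound.** Let $U_0=Y$, and let $U_{i+1}$ be the parent of the indicator of $U_i$. If there is no parent, or it has already appeared, continue with dummy variables that are always observed. Write $O_i$ and $\pi_i$ for the observation indicator and observation probability of $U_i$. The $O_i$ are independent given $V$, and $\pi_i$ is a function of $U_0,\dots,U_{i+1}$.

Put $c_1=2/(1+\rho)$ and $c_2=\rho^{-1/2}\ge c_1$. Let $a_i=1-c_1\pi_i$ and $b_i=1-c_2\pi_i$. Both $a_i$ and $b_i/\sqrt{\pi_i}$ are monotone in $\pi_i\in[\rho,1]$, and evaluating at the endpoints gives
$$|a_i|\le\theta,\qquad |b_i|/\sqrt{\pi_i}\le s.$$
For $g=Y$ or $g=XY$, define the function of the record
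$$h=g\sum_{\ell<J}O_0\cdots O_\ell\prod_{i<\ell}\frac{b_i}{\pi_i}\ \Big[c_2-(c_2-c_1)\prod_{\ell<i<J}(1-c_1O_i)\Big].$$
Two telescoping sums give
$$\mathbb E[h\mid V]=g\sum_{\ell<J}\prod_{i<\ell}b_i\ \Big[(1-b_\ell)+(b_\ell-a_\ell)\prod_{\ell<i<J}a_i\Big]=g\Big(1-\prod_{i<J}a_i\Big).$$
So the bias is at most $\theta^J$. Since $|1-c_1O_i|\le1$, the $\ell$th term of $h$ has $L^2$ norm at most $2c_2s^\ell$. The sample mean of $h$ therefore has root mean square error at most
$$\theta^J+\frac{2c_2}{\sqrt n}\sum_{\ell<J}s^\ell.$$
Choose $J$ so that $\theta^J$ is a sufficiently small constant multiple of $\varepsilon$. Estimate $\mathbb EX$ by its sample mean, and threshold the resulting absolute covariance at $\varepsilon/2$. By Chebyshev's inequality, $n=O\big(\varepsilon^{-2}(\sum_{\ell<J}s^\ell)^2\big)$ suffices. This gives all three upper bounds.

**Lower bound.** The bound $\Omega(\varepsilon^{-2})$ holds even for complete data, by the usual bound for detecting the bias of a coin. For the other bound, put $\gamma=2\varepsilon$ and let $J$ be the largest integer with $\theta^J\ge8\gamma$.

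Take bits $S,U_1,\dots,U_J$, an independent fair bit $X$, and $U_0=Y=X\oplus S$. The variables are $X,U_0,\dots,U_J$. For $i<J$, observe $U_i$ with probability $\rho$ if $U_{i+1}=0$, and with probability 1 otherwise. Always observe $X$ and $U_J$. Given $u=(u_1,\dots,u_J)$, the record is complete with probability $\Pi(u)=\rho^{\#\{i:u_i=0\}}$.

Let $f=\nu_\rho^{\otimes J}$. Multiplying over coordinates gives
$$\sum_u|f(u)|=\theta^{-J},\qquad\sum_u|f(u)|\sqrt{\Pi(u)}=s^{-J}.$$
Thus $q=\frac12|f|\,(\theta^J+s^J\sqrt\Pi)$ is a probability distribution. Define laws of $(S,U_1,\dots,U_J)$ by
$$\mu_1(b,u)=\big(\tfrac12+(-1)^b\gamma\big)q(u),\qquad\mu_0(b,u)=\mu_1(b,u)-(-1)^b\gamma f(u).$$
The second is nonnegative because $\mu_1\ge q/4\ge\gamma|f|$. Under $\mu_0$, the bit $S$ is fair, so $X\perp Y$. Under $\mu_1$, the covariance is $\gamma/2=\varepsilon$.

Every incomplete record has the same probability under the two laws. To see this, let $U_i$ be its first missing entry. If $i=0$, summing over $b$ cancels the difference. If $i\ge1$, then $U_{i-1}$ is observed, and summing over $u_i$ cancels the difference by (1). The chi-squared divergence between the record laws is therefore
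$$\sum_{b,u}\frac{\gamma^2f(u)^2\Pi(u)}{\mu_1(b,u)}\le16\gamma^2s^{-J}\sum_u|f(u)|\sqrt{\Pi(u)}=16\gamma^2s^{-2J},$$
where we used $\mu_1\ge|f|s^J\sqrt\Pi/8$. This also bounds the Kullback–Leibler divergence. Additivity over records and Pinsker's inequality give $n^*=\Omega(\varepsilon^{-2}s^{2J})$. ∎

For example, $\kappa(0.1)\approx9.7$. At that overlap, the worst-case cost of one corrected test is of order $\varepsilon^{-\kappa(0.1)}$, although independent deletion at the same rate costs only $O(\varepsilon^{-2})$.

## 6 Discussion

**Nearly deterministic relations.** The laws in Theorem 2 are strictly positive, but their conditional probability tables are not bounded away from zero uniformly in $p$. The assumptions of MVPC allow this, and it does no harm with complete data, with independent deletion, or with one parent per indicator. The theorem makes no claim about uniformly positive tables or linear Gaussian models. It shows that a polynomial guarantee needs some assumption beyond sparsity, overlap and strong faithfulness.

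**Comparison of correction methods.** Theorem 2 concerns categorical data and a known mechanism, so no improvement in density ratio estimation can avoid it. It is a worst-case statement, and we do not offer it as an explanation of the particular simulations of Tu et al. With one parent, on the other hand, Section 5 shows that one need not wait for records that are complete along a whole chain of missingness causes.

**Constants.** We have not optimized $c$ or $\rho_*$, and both are small. For a known mechanism with constant overlap, weighting complete records uses weights of at most $\rho^{-p}$, so $\exp(O(p))$ records suffice for the models of Theorem 2. Whether some bounded-degree example requires $\exp(\Omega(p))$ records remains open.

## 7 Conclusion

For strongly faithful categorical models of bounded degree, with constant overlap and no self-masking, the number of causes of missingness decides the worst-case cost of causal discovery. With one parent per indicator, logarithmically many records suffice at every fixed overlap. With two parents and a small fixed overlap, a network with nearly deterministic relations can compute which graph generated it and conceal the answer, and $\exp(p^{\Omega(1)})$ records are needed. With a larger constant number of parents, this can happen at any fixed positive missing rate.
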